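# High quantum local differential privacy does not prevent quantum communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** All outputs of a channel with $\varepsilon$-quantum local differential privacy (QLDP) agree up to a factor $e^\varepsilon$. Bhalerao, Nuradha and Leditzky showed that such a channel with a $d$-dimensional input breaks entanglement when $\varepsilon\le\log\frac d{d-1}$. This threshold vanishes as $d$ grows, so it is natural to ask whether some fixed level of privacy already rules out quantum communication. We show that none does. There are $\varepsilon$-QLDP channels with positive quantum capacity as soon as $\varepsilon\ge C/\sqrt d$. Two uses of these channels have positive coherent information, which is impossible for $\varepsilon\le1/(7\sqrt d)$. With the help of zero-capacity erasure channels, quantum communication becomes possible at $\varepsilon\approx2/d$, which is optimal up to a factor of about two. Finally, at any fixed $\varepsilon>0$ the quantum capacity is unbounded: two uses of a suitable $\varepsilon$-QLDP channel transmit any prescribed number of qubits with arbitrarily small error. As an application, exponential advantages from quantum memory survive arbitrarily private local noise.

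## 1. Introduction

Local differential privacy protects data by randomizing it before it leaves its owner. In the quantum version [2], the randomizer is a channel, and no measurement outcome may be more than $e^\varepsilon$ times as likely on one input as on another. Earlier work has related this model to statistical queries [3], found optimal mechanisms for several utilities [4], and studied composition on product inputs [5].

Bhalerao, Nuradha and Leditzky [1] asked when privacy is compatible with entanglement. They proved that an $\varepsilon$-QLDP channel with input dimension $d$ is entanglement-breaking if $\varepsilon\le\log\frac d{d-1}$, and that the constant is optimal. This does not tell us when a private channel becomes useful. The Choi states of their extremal examples are Werner states, and some entangled Werner states are now known to be undistillable [6].

There are good reasons to expect that a small constant $\varepsilon$ forces the quantum capacity to vanish. Already at $\varepsilon=\log2$, the channel destroys all entanglement with a qubit reference, in any dimension [1]. It follows that no input to a single use has positive coherent information (see Theorem 3.3). Private channels also include the approximate encryption maps of [7], which are designed to leave the receiver with almost nothing.

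On the other hand, capacities are known to be superadditive. This holds for quantum communication [8, 9], private communication [9, 12] and the Holevo information [10]. Wang [11] recently constructed channels whose Holevo information tends to zero while their classical capacity diverges. These results constrain entropic quantities of a single use. QLDP is much more restrictive, since it bounds the likelihood ratio of every outcome on every pair of inputs. To our knowledge, no $\varepsilon$-QLDP channel with small $\varepsilon$ was known to have positive quantum capacity.

### 1.1 Main results

**Arbitrarily private channels transmit quantum information.** There is a universal constant $C$ such that, for $\varepsilon\le1$ and
$$\varepsilon\ge \frac C{\sqrt d},$$
some $\varepsilon$-QLDP channel with input dimension $d$ has positive quantum capacity. Two uses of this channel have positive coherent information. The scale $1/\sqrt d$ is optimal for two uses: at $\varepsilon\le1/(7\sqrt d)$, no pair of $\varepsilon$-QLDP channels has positive coherent information.

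**With a zero-capacity helper, the threshold has order $1/d$.** Let $d\geq3$ and $m=\lceil d/2\rceil$. For every
$$\varepsilon>\log\frac m{m-1},$$
some $\varepsilon$-QLDP channel with input dimension $d$ has positive quantum capacity when combined with $50\%$ erasure channels. This cannot happen for $\varepsilon\le\log\frac d{d-1}$. The threshold of [1] therefore marks the onset of assisted quantum communication, up to a factor of about two.

**Privacy places no bound on the quantum capacity.** For all $\varepsilon,\delta>0$ and every $D$, there is an $\varepsilon$-QLDP channel $\mathcal N$, together with an encoder and a decoder, such that
$$\tfrac12\left\|\mathrm{Dec}\circ\mathcal N^{\otimes2}\circ\mathrm{Enc}-\mathrm{id}_D\right\|_\diamond\le\delta .$$
The main tool is a norm inequality for operators that commute or anticommute at random.

### 1.2 Structure of the paper

Section 2 collects notation and three elementary lemmas. Sections 3, 4 and 5 prove the three results above, in that order. Section 6 gives an application to learning, and Section 7 discusses what remains open. The norm inequality is proved in Appendix A.

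## 2. Background

### 2.1 Notation

Hilbert spaces are finite-dimensional and have a fixed orthonormal basis, which defines transposition and complex conjugation. We write $\pi_A$ for the maximally mixed state, $\tau$ for the normalized trace and $H$ for the von Neumann entropy. The operator norm is $\|\cdot\|$ and the unnormalized Hilbert–Schmidt norm is $\|\cdot\|_2$. The letters $C,C_0,C_1,\dots$ denote universal constants.

For a channel $\mathcal N$ with complementary channel $\mathcal N^c$, let
$$Q^{(1)}(\mathcal N)=\max_\rho\,[H(\mathcal N(\rho))-H(\mathcal N^c(\rho))],\qquad Q(\mathcal N)=\sup_n\tfrac1nQ^{(1)}(\mathcal N^{\otimes n}).$$
The quantum capacity $Q$ is the optimal rate of quantum communication with vanishing error in diamond norm [13, 14].

A channel is *antidegradable* if it is a post-processing of its complementary channel. Antidegradable channels have $Q=0$ and are closed under tensor products. They include the $50\%$ erasure channels and all entanglement-breaking channels [15].

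### 2.2 Quantum local differential privacy

A channel $\mathcal N$ is *$\varepsilon$-QLDP* if $\mathcal N(\rho)\le e^\varepsilon\mathcal N(\rho')$ for all states $\rho,\rho'$ [2].

**Theorem 2.1** ([1])**.** *Let $\mathcal N$ be $\varepsilon$-QLDP with input dimension $d$, and let $2\le r\le d$. If $\varepsilon\le\log\frac r{r-1}$, then all outputs of $\mathrm{id}_r\otimes\mathcal N$ are separable. For $r=d$, this means that $\mathcal N$ is entanglement-breaking.*

The first lemma builds private channels whose outputs are close to a state $\sigma$ of our choice.

**Lemma 2.2.** *Let $q:A\otimes B\to E$ be linear, with $0<\alpha\le\|q(a\otimes b)\|^2\le\beta$ for all unit vectors $a,b$. Let $\sigma=\sum_b\sigma_b|b\rangle\langle b|$ be a full-rank state. Define $T$ by $\langle a|T|a\rangle=\sum_b\sigma_b\|q(a\otimes |b\rangle)\|^2$, and let $t_-\le t_+$ be its extreme eigenvalues, which lie in $[\alpha,\beta]$. Then*
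$$Va=\sum_b\sqrt{\sigma_b}\,|b\rangle\otimes q(T^{-1/2}a\otimes|b\rangle)$$
*is an isometry, and the channel $\mathcal N(\rho)=\operatorname{Tr}_E[V\rho V^\dagger]$ satisfies*
$$\frac\alpha{t_+}\,\sigma\le\mathcal N(\rho)\le\frac\beta{t_-}\,\sigma$$
*for all states $\rho$. Hence $\mathcal N$ is $\varepsilon$-QLDP with $\varepsilon=\log\frac{\beta t_+}{\alpha t_-}\le2\log\frac\beta\alpha$.*

*Proof.* The definition of $T$ gives $\|Va\|=\|a\|$. For $y\in B$,
$$(\langle y|\otimes I)Va=q(T^{-1/2}a\otimes\sigma^{1/2}\bar y).\tag{2.1}$$
The squared norm of this vector lies between $\alpha$ and $\beta$ times $\langle a|T^{-1}|a\rangle\langle y|\sigma|y\rangle$. ∎

**Lemma 2.3.** *Let $h_1,h_2$ be linear maps on operators with $\|h_i(\rho)\|\le\theta_i$ for all states $\rho$. If $h_1$ has input dimension $d$, then $\|(h_1\otimes h_2)(\rho)\|\le4d\theta_1\theta_2$ for every joint state $\rho$.*

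*Proof.* We may take $\rho$ pure, with Schmidt decomposition $\sum_j\sqrt{\lambda_j}|jj\rangle$. The Hermitian and anti-Hermitian parts of $|j\rangle\langle k|$ have trace norm at most one, so $\|h_i(|j\rangle\langle k|)\|\le2\theta_i$. Finally, $\sum_{j,k}\sqrt{\lambda_j\lambda_k}\le d$. ∎

For states $\rho_0,\rho_1$, let $w(\rho_1|\rho_0)$ be the weight of $\rho_1$ on the kernel of $\rho_0$. This weight does not increase under partial traces. We detect positive capacity by the logarithmic singularity of the entropy, following Siddhu [16].

**Lemma 2.4.** *As $\lambda\downarrow0$,*
$$H((1-\lambda)\rho_0+\lambda\rho_1)=H(\rho_0)+w(\rho_1|\rho_0)\,\lambda\log\tfrac1\lambda+O(\lambda).$$

*Proof.* The nonzero eigenvalues of $\rho_0$ move by $O(\lambda)$. The others become $\lambda\mu_k+O(\lambda^2)$, where the $\mu_k$ are the eigenvalues of $\rho_1$ compressed to $\ker\rho_0$. ∎

## 3. Arbitrarily private channels transmit quantum information

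By Lemma 2.4, it suffices to find a pure input and a perturbation that leaves the receiver's support more often than it leaves the environment's support. We give the receiver a kernel by using orthogonal families of Kraus operators, an idea from [17]. We then add rare output blocks whose only purpose is to enlarge the environment's support. Lemma 2.2 lets us make these blocks as rare as we like without affecting the privacy bound.

**Theorem 3.1.** *There is a constant $C$ such that, whenever $C/\sqrt d\le\varepsilon\le1$, some $\varepsilon$-QLDP channel $\mathcal N$ with input dimension $d$ satisfies $Q^{(1)}(\mathcal N^{\otimes2})>0$. In particular, $Q(\mathcal N)>0$.*

**Lemma 3.2.** *Let $d\ge3$ and $s=\lfloor(d^2-1)/2\rfloor$. There are $d\times d$ matrices $K_1,\dots,K_s$ with $\operatorname{Tr}K_j=0$ and $\operatorname{Tr}[K_jK_l^T]=0$ for all $j,l$, such that for all unit vectors $a,b$,*
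$$\Big|\sum_j|b^TK_ja|^2-1\Big|\le\frac{C_0}{\sqrt d}.$$

*Proof.* Consider the real matrices orthogonal to $I$ and, if $d$ is even, also to the cyclic shift matrix. They form a real space of dimension $2s$. Let $O_1,\dots,O_{2s}$ be a Haar-random orthonormal basis of this space, and put $K_j=O_{2j-1}+iO_{2j}$. The trace conditions hold by construction.

Fix $a,b$ and write $(b^TO_ta)_t=u+iv$ with $u,v\in\mathbb R^{2s}$. Each omitted direction is an orthogonal matrix divided by $\sqrt d$, so $1-2/d\le\|u\|^2+\|v\|^2\le1$. Expanding the squares gives
$$\sum_j|b^TK_ja|^2=\|u\|^2+\|v\|^2+2\langle v,\mathcal Ju\rangle,$$
where $\mathcal J$ is a fixed antisymmetric orthogonal matrix.

Given $u$, the component of $v$ in $u^\perp$ is uniform on a sphere of radius at most one, and $\mathcal Ju\in u^\perp$. Therefore
$$\Pr[\,|\langle v,\mathcal Ju\rangle|>t\,]\le2e^{-(2s-1)t^2/2}.$$
The unit sphere of $\mathbb C^d$ has a $\frac18$-net with at most $17^{2d}$ points. Take $t$ to be a large constant times $d^{-1/2}$. A union bound then gives the estimate, with positive probability, for all $a,b$ in the net.

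The expression $\sum_j|b^TK_ja|^2-\|a\|^2\|b\|^2$ is a Hermitian form in each variable. Its supremum in absolute value over unit vectors is therefore at most twice its maximum on the net. ∎

*Proof of Theorem 3.1.* Let $B=B_0\oplus\dots\oplus B_s$ with each $B_l=\mathbb C^d$. Let $E$ have basis $|l,j\rangle$ with $0\le l\le s$ and $1\le j\le s$, and let $E_0$ be the span of the vectors $|0,j\rangle$. For $b=(b_0,\dots,b_s)$, define
$$q(a\otimes b)=\sum_{l=0}^s\sum_{j=1}^s(b_l^TK_ja)\,|l,j\rangle+\frac1{\sqrt d}\sum_{j=1}^s(b_j^Ta)\,|0,j\rangle .$$
For unit vectors $a,b$, the first sum has squared norm within $C_0/\sqrt d$ of one, and the second has norm at most $1/\sqrt d$. So $\|q(a\otimes b)\|^2$ is within $C_1/\sqrt d$ of one.

Let $\sigma$ be scalar on each block, with weight $1-\eta$ on $B_0$ and total weight $\eta>0$ on the other blocks. If $C$ is large enough, Lemma 2.2 gives, for every $\eta$, a channel with
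$$e^{-\varepsilon/2}\sigma\le\mathcal N(\rho)\le e^{\varepsilon/2}\sigma.\tag{3.1}$$
This channel is $\varepsilon$-QLDP.

Let $\Omega=\sum_x|xx\rangle\in A\otimes A$, and let $\Omega_{jl}$ be the same vector in $B_j\otimes B_l$. For any matrices $K,K'$, we have $\sum_{x,y}\langle y|K|x\rangle\langle y|K'|x\rangle=\operatorname{Tr}[KK'^T]$. The trace conditions of Lemma 3.2 therefore give
$$(q\otimes q)(\Omega\otimes\Omega_{00})=0,\qquad(q\otimes q)(\Omega\otimes\Omega_{jl})=|0,j\rangle|0,l\rangle\quad(j,l\ge1).\tag{3.2}$$
Let $\rho_0$ be the pure state proportional to $(T^{1/2}\otimes T^{1/2})\Omega$, and let $\rho_1=\pi_A\otimes\pi_A$. Write $w_B$ and $w_E$ for the weight $w$ between the two resulting states of the receiver and of the environment, respectively.

By (2.1) and the first identity in (3.2), the vector $\Omega_{00}$ lies in the kernel of $\mathcal N^{\otimes2}(\rho_0)$. By (3.1),
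$$w_B\ge e^{-1}(1-\eta)^2/d^2 .$$

The support of the environment's state on input $\rho_0$ is spanned by the vectors obtained by projecting the receiver onto a vector of $B\otimes B$. By (2.1) and the second identity in (3.2), this support contains $E_0\otimes E_0$. In each use, the environment lies in $E_0$ whenever the receiver lies in $B_0$. Hence (3.1) gives
$$w_E\le2e^{1/2}\eta .$$

Choose $\eta$ so small that $w_B>w_E$. Since $\rho_0$ is pure, the receiver and the environment have equal entropy on this input. By Lemma 2.4, the coherent information of $(1-\lambda)\rho_0+\lambda\rho_1$ is
$$(w_B-w_E)\,\lambda\log\tfrac1\lambda+O(\lambda),$$
which is positive for small $\lambda$. ∎

We next show that two uses cannot do better.

**Theorem 3.3.** *Every $(\log2)$-QLDP channel has $Q^{(1)}=0$. If $\mathcal N_1,\mathcal N_2$ are $\varepsilon$-QLDP channels with input dimension $d\ge2$ and $\varepsilon\le1/(7\sqrt d)$, then $Q^{(1)}(\mathcal N_1\otimes\mathcal N_2)=0$.*

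*Proof.* Let $\rho_{RB}$ be the output of a $(\log2)$-QLDP channel acting on part of a pure state. With $A_{ij}=|i\rangle\langle j|-|j\rangle\langle i|$ acting on $R$,
$$I_R\otimes\rho_B-\rho_{RB}=\sum_{i<j}A_{ij}\,\rho_{RB}^{T_R}\,A_{ij}^\dagger .$$
Each term involves only a two-dimensional compression of $R$. This compression is separable by Theorem 2.1, so each term is positive. Operator monotonicity of the logarithm gives $H(\rho_{RB})\ge H(\rho_B)$, which proves the first claim.

For the second claim, let $\sigma_i=\mathcal N_i(\pi)$ and restrict each output space to the support of $\sigma_i$. Write
$$\mathcal N_i(X)=\sigma_i^{1/2}\big(\operatorname{Tr}[X]\,I+h_i(X)\big)\sigma_i^{1/2}.$$
Privacy gives $\|h_i(\rho)\|\le\theta:=e^\varepsilon-1\le1.06\,\varepsilon$. By Lemma 2.3, every output of $\mathcal N_1\otimes\mathcal N_2$ lies between $(1\mp\xi)\,\sigma_1\otimes\sigma_2$, where $\xi=2\theta+4d\theta^2\le1/3$. Thus $\mathcal N_1\otimes\mathcal N_2$ is $(\log2)$-QLDP. ∎

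## 4. Assisted communication near the entanglement-breaking threshold

We now let the second channel be an erasure channel. The method of Section 3 then works at a much higher level of privacy. Erasure channels were used as activators in [8], and for the private capacity in [12].

**Theorem 4.1.** *Let $d\ge3$ and $m=\lceil d/2\rceil$.*

1. *If $\varepsilon\le\log\frac d{d-1}$, then $Q(\mathcal N\otimes\mathcal A)=0$ for every $\varepsilon$-QLDP channel $\mathcal N$ with input dimension $d$ and every antidegradable channel $\mathcal A$.*
2. *If $\varepsilon>\log\frac m{m-1}$, then there are an $\varepsilon$-QLDP channel $\mathcal N$ with input dimension $d$ and two $50\%$ erasure channels $\mathcal E,\mathcal E'$ with $Q(\mathcal N\otimes\mathcal E\otimes\mathcal E')>0$.*

*Proof.* In the first case $\mathcal N$ is entanglement-breaking by Theorem 2.1, so $\mathcal N\otimes\mathcal A$ is antidegradable.

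For the second case, let $R=\Lambda^{m-1}\mathbb C^d$ and $G=\Lambda^m\mathbb C^d$, with their standard bases. Let $c_x:R\to G$ be the exterior product with $|x\rangle$. These real matrices satisfy
$$\Big\|\sum_xa_xc_x\Big\|\le\|a\|,\quad\sum_xc_xc_x^\dagger=mI,\quad\sum_xc_x^\dagger c_x=(d-m+1)I,\quad\operatorname{Tr}[c_x^\dagger c_y]\propto\delta_{xy}.\tag{4.1}$$

*The channel.* Let $B$ be the direct sum of $B_0=R$ and one copy $B_l$ of $G$ for each basis vector $l$ of $R$. Fix a basis vector $r_0$ of $R$. For $\kappa\ge0$, define vectors in $A\otimes B$ by
$$t_g=\sum_{x,r}\langle g|c_x|r\rangle\,|x\rangle|r\rangle_{B_0},\qquad t_{r,l}=\sum_{x,g}\langle g|c_x|r\rangle\,|x\rangle|g\rangle_{B_l}-\kappa\,\delta_{r,r_0}|1\rangle|l\rangle_{B_0}.$$
Let $q$ be the projection onto the orthogonal complement of all these vectors. As before, take $\sigma$ scalar on each block, with total weight $\eta$ outside $B_0$.

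At $\kappa=0$ the vectors are orthogonal, with squared norms $m$ and $d-m+1\ge m$. By (4.1), Lemma 2.2 applies with $\alpha=1-1/m$, $\beta=1$ and $T\propto I$. The projection $q$ is continuous at $\kappa=0$. We can therefore fix $\kappa>0$ such that, for every $\eta$, the channel $\mathcal N$ of Lemma 2.2 is $\varepsilon$-QLDP and satisfies $\sigma/4\le\mathcal N(\rho)\le4\sigma$.

*The inputs.* In $A\otimes R$, put
$$u_g=\sum_{x,r}\langle g|c_x|r\rangle\,T^{1/2}|x\rangle\otimes|r\rangle,\qquad u=T^{1/2}|1\rangle\otimes|r_0\rangle.$$
Let $\rho_0\propto\sum_g|u_g\rangle\langle u_g|$ and $\rho_1\propto|u\rangle\langle u|$. Send $A$ through $\mathcal N$ and $R$ through $\mathcal E$. The system $R$ then reaches the receiver or the environment, each with probability $1/2$. Define $w_B$ and $w_E$ as in Section 3.

*The receiver.* Let $y=\sum_r|r\rangle_{B_0}|r\rangle_R$. By (2.1), $\langle y|Vu_g$ is a multiple of $q(t_g)=0$. So $y$ lies in the kernel of $(\mathcal N\otimes\mathrm{id})(\rho_0)$, and
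$$w_B\ge\frac{1-\eta}{8(\dim R)^2}.$$

*The environment.* On input $\rho_0$, the support of the state on $E\otimes R$ contains $\sum_g\langle g|_{B_l}Vu_g$ for every $l$. Since $q(t_{r,l})=0$, this vector is a nonzero multiple of
$$q(|1\rangle|l\rangle_{B_0})\otimes|r_0\rangle,$$
and hence of $\langle l|_{B_0}Vu$. So on input $\rho_1$, the system $E\otimes R$ can leave this support only when the receiver lies outside $B_0$. This gives $w_E\le4\eta$, whether or not the environment obtains $R$.

Choose $\eta$ so that $w_B>w_E$. Send $\rho_X$, where the bit $X$ equals $1$ with probability $\lambda$. By Lemma 2.4, the receiver's Holevo information about $X$ exceeds the environment's by
$$\Delta=(w_B-w_E)\,\lambda\log\tfrac1\lambda+O(\lambda),$$
which is positive for small $\lambda$. Smith and Yard [8] showed that if a finite ensemble achieves a difference $\Delta$ on a channel $\mathcal M$, then $Q^{(1)}(\mathcal M\otimes\mathcal E')\ge\Delta/2$ for a $50\%$ erasure channel $\mathcal E'$ of sufficiently large dimension. Apply this to $\mathcal M=\mathcal N\otimes\mathcal E$. ∎

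## 5. Private channels have unbounded quantum capacity

The rates obtained so far are very small. We now show that privacy alone does not limit the rate.

**Theorem 5.1.** *For all $\varepsilon>0$, $\delta\in(0,1)$ and $D\ge2$, there are an $\varepsilon$-QLDP channel $\mathcal N$ and channels $\mathrm{Enc}$, $\mathrm{Dec}$ such that*
$$\tfrac12\left\|\mathrm{Dec}\circ\mathcal N^{\otimes2}\circ\mathrm{Enc}-\mathrm{id}_D\right\|_\diamond\le\delta .$$
*Moreover, $Q(\mathcal N)\ge\frac12[(1-2\delta)\log D-\log2]$.*

The channel encrypts a data register with a random key. It also writes the key into a second register, from which the key can be read only if two uses receive an entangled input. This plan resembles the rocket channels of [9]. The difficulty is to make the second register private.

That register consists of $n$ weak blocks, each built from $N$ random matrices. Tensor products of such blocks also underlie [11, 23]. The key is readable when $n/N$ is large. If the blocks commuted, a single use would also leak in this regime. We prevent this by making the blocks commute or anticommute at random, as in Speicher's sign model [18].

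### 5.1 Two families of matrices

Given signs $\omega_{ij}=\omega_{ji}\in\{\pm1\}$, define real symmetric unitaries on $n$ qubits by
$$W_i=\sigma_x^{(i)}\prod_{j<i:\ \omega_{ij}=-1}\sigma_z^{(j)}.$$
They satisfy $W_iW_j=\omega_{ij}W_jW_i$ for $i\ne j$. We call the indices $i\in[n]$ *sites*. For $S\subseteq[n]$, let $W_S$ be the product of the $W_i$ with $i\in S$, in increasing order.

Let $\beta_\ell(n)$ be the least constant such that
$$\Big\|\sum_{|S|=\ell}W_S\otimes Y_S\Big\|^2\le\beta_\ell(n)\sum_{|S|=\ell}\|Y_S\|_2^2\tag{5.1}$$
for every Hilbert space $K$ and all operators $Y_S$ on $K^{\otimes S}$. On the left, $Y_S$ is extended by the identity to $K^{\otimes n}$.

**Proposition 5.2.** *For all large $n$, the signs can be chosen so that:*

1. *$\beta_\ell(n)\le(Cn/\ell)^{\ell/2}$ for all $1\le\ell\le n$;*
2. *$\beta_\ell(n)=o(n^{\ell/2})$ as $n\to\infty$, for each fixed $\ell\ge1$.*

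The proof is in Appendix A. Part 1 is an operator-valued form of the Lovász-type bound for commuting and anticommuting operators [19]. It is not enough by itself, because it guarantees strong privacy only when $n/N$ is small. Part 2 allows $n/N$ to be any constant.

**Lemma 5.3.** *For all $N$ and $D_0$, there are real symmetric matrices $X_1,\dots,X_N$ with the following properties. They satisfy $\tau(X_aX_b)=\delta_{ab}$, and every product of an odd number of them is traceless. For all Hermitian matrices $M_a$ of size at most $D_0$,*
$$\Big\|\sum_aX_a\otimes M_a\Big\|\le3\,\Big\|\sum_aM_a^2\Big\|^{1/2}.\tag{5.2}$$

*Proof.* Let $U_1,\dots,U_N$ be independent normalized GUE matrices. Haagerup and Thorbjørnsen [20] proved that, almost surely as the size grows, $\|\sum_aU_a\otimes M_a\|\to\|\sum_as_a\otimes M_a\|$, where the $s_a$ are free semicircular elements.

We can write $s_a=l_a+l_a^\dagger$ with isometries $l_a$ of orthogonal ranges. So the limit is at most $2\|\sum_aM_a^2\|^{1/2}$. The norms $\|U_a\|$ stay bounded, so the convergence is uniform on the compact set where $\|\sum_aM_a^2\|=1$. Also $\tau(U_a^2)\to1$. Hence (5.2) holds for some sample rescaled to $\tau(U_a^2)=1$.

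Replace each $U_a$ by its real form of twice the size, which is unitarily equivalent to $U_a\oplus\bar U_a$. Then tensor it with $\sigma_z^{(a)}$ on $N$ extra qubits. Both steps preserve (5.2), and the second gives the trace conditions. ∎

Apply the lemma $2n$ times to choose the families $(G_{1a})_a,\dots,(G_{na})_a,(X_{1a})_a,\dots,(X_{na})_a$, in this order. At each step, let $D_0$ be $2^n(N+1)^n$ times the product of all matrix sizes chosen so far.

Let $A$ be the tensor product of $n$ qubits and the spaces of the $X$-families. Define $B$ in the same way from the $G$-families. For $S\subseteq[n]$ and $a\in[N]^S$, put
$$P_{S,a}=W_S\otimes\bigotimes_{i\in S}X_{ia_i}\ \text{ on }A,\qquad P'_{S,a}=W_S\otimes\bigotimes_{i\in S}G_{ia_i}\ \text{ on }B.$$

**Lemma 5.4.** *For every unit vector $u$,*
$$\sum_{|S|=\ell}\sum_a|\langle u|P_{S,a}|u\rangle|^2\le18^\ell\beta_\ell(n).$$
*The same holds for $P'$.*

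*Proof.* Choose $\zeta_S\in\{1,i\}$ so that $\zeta_SW_S$ is Hermitian. It suffices to bound the largest eigenvalue of $\Xi=\sum_{S,a}c_{S,a}\zeta_SP_{S,a}$ by $(18^\ell\beta_\ell)^{1/2}$ for every real unit vector $c$.

Let $E_a=|a\rangle\langle0|+|0\rangle\langle a|$ on $\mathbb C^{N+1}$. Replace $X_{ia}$ by $3E_a$ for $i=n,n-1,\dots,1$ in turn. We claim that no step decreases the largest eigenvalue.

At step $i$, write $\lambda I-\Xi=I\otimes M_0+\sum_aX_{ia}\otimes M_a$. The coefficients are Hermitian, and their size is at most the value of $D_0$ used for this family. Suppose that the operator is positive definite after the replacement. Then $M_0>0$, and a Schur complement gives $9\sum_a\tilde M_a^2<I$, where $\tilde M_a=M_0^{-1/2}M_aM_0^{-1/2}$. By (5.2), $\|\sum_aX_{ia}\otimes\tilde M_a\|<1$. So the operator was positive definite before the replacement, which proves the claim.

The final operator has the form in (5.1), with $\sum_S\|Y_S\|_2^2=9^\ell2^\ell$. ∎

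### 5.2 Proof of Theorem 5.1

Fix a multiple $L$ of $D^2$ with $L\ge81^2D^4/\delta$. Let $N$ be large, and put $n=LN$ and $r=1/(9\sqrt N)$.

**The key register.** For $z\in\{\pm1\}^n$, define an operator on $A\otimes B$ by
$$J_z=\prod_{i=1}^n\Big(I+z_ir\sum_aP_{\{i\},a}\otimes P'_{\{i\},a}\Big)=\sum_{S,a}z_Sr^{|S|}P_{S,a}\otimes P'_{S,a},$$
where $z_S=\prod_{i\in S}z_i$. The factors commute because the operators $W_i\otimes W_i$ do. Each factor is positive, since (5.2) gives $\|G_{ia}\|\le3$ and then $\|\sum_aX_{ia}\otimes G_{ia}\|\le9\sqrt N$. Also $\operatorname{Tr}_BJ_z=d_BI$, where $d_B=\dim B$. Hence
$$\mathcal M_z(\rho)=\operatorname{Tr}_A[(\rho^T\otimes I)J_z]/d_B$$
is a channel.

Apply the Cauchy–Schwarz inequality at each level $|S|=\ell$. By Lemma 5.4, for all $z$ and all states $\rho$,
$$\|d_B\mathcal M_z(\rho)-I\|\le\theta:=\sum_{\ell=1}^n(18r)^\ell\beta_\ell(n)=\sum_{\ell=1}^n(2\sqrt L)^\ell\,\frac{\beta_\ell(n)}{n^{\ell/2}}.\tag{5.3}$$
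By Proposition 5.2, the $\ell$-th term is at most $(4CL/\ell)^{\ell/2}$ and tends to zero as $N\to\infty$. By dominated convergence, $\theta\to0$.

**Reading the key.** Let $\Phi$ be the maximally entangled state on $A\otimes A$, and let $\mathbf 1=(1,\dots,1)$. We have $\operatorname{Tr}[\Phi(P_{S,a}\otimes P_{S',a'})]=\tau(P_{S,a}P_{S',a'}^T)$, which equals one if $(S,a)=(S',a')$ and zero otherwise. Therefore
$$(\mathcal M_z\otimes\mathcal M_{\mathbf 1})(\Phi)=\frac1{d_B^2}\prod_{i=1}^n(I+z_i\mu Z_i),\qquad Z_i=\frac1{\sqrt N}\sum_aP'_{\{i\},a}\otimes P'_{\{i\},a},$$
where $\mu=r^2\sqrt N=1/(81\sqrt N)$.

The $Z_i$ are commuting observables. By Lemma 5.3, $\tau(\prod_iZ_i^{p_i})$ vanishes if some $p_i$ is odd, and equals one if all $p_i\in\{0,2\}$. So the outcomes of measuring the $Z_i$ in this state are uncorrelated, with means $z_i\mu$ and variances at most one.

Split $[n]$ into $D^2$ groups of equal size. Let $z(k)$ equal $-1$ on the $k$-th group and $+1$ elsewhere. To recover $k$, the receiver sums the outcomes in each group and looks for the negative sum. By Chebyshev's inequality and a union bound, this fails with probability at most
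$$\frac{D^4}{n\mu^2}=\frac{81^2D^4}L\le\delta .$$

**The channel.** Let $\mathcal U_1,\dots,\mathcal U_{D^2}$ be the conjugations by the Weyl operators on $\mathbb C^D$. For a state $\rho$ on $\mathbb C^2\otimes\mathbb C^D\otimes A$, put $\rho_c=\langle c|\rho|c\rangle$ for $c=0,1$, and define
$$\mathcal N(\rho)=\frac1{D^2}\sum_k\Big[(\mathcal U_k\otimes\mathcal M_{z(k)})(\rho_0)+(\mathcal U_k\otimes\mathcal M_{\mathbf 1})(\rho_1)\Big].$$
If each $\mathcal M_z$ is replaced by the constant channel with output $\pi_B$, the result is exactly $\pi_D\otimes\pi_B$. By (5.3) and Lemma 2.3, this replacement changes the output by at most $4D\theta/d_B$ in operator norm. Thus every output of $\mathcal N$ lies between $(1\mp4D^2\theta)\,\pi_D\otimes\pi_B$. For large $N$, the channel is $\varepsilon$-QLDP.

**The code.** The sender sets the control qubit to $0$ in the first use and to $1$ in the second. She places her data in the first $\mathbb C^D$ register, a fixed state in the second, and $\Phi$ in the two $A$ registers. The receiver recovers the key $k$ of the first use from the two $B$ registers and inverts $\mathcal U_k$.

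The result is a mixture of Weyl conjugations in which the identity has weight at least $1-\delta$. This proves the diamond norm bound. The mixing distribution has entropy at most $\log2+2\delta\log D$, so the coherent information on $\pi_D$ is at least $(1-2\delta)\log D-\log2$. Encoding and decoding cannot increase the capacity, which gives the bound on $Q(\mathcal N)$. ∎

## 6. Application to private learning theory

Below the threshold $\log\frac d{d-1}$, a learner with quantum memory who receives locally privatized states can be simulated by single-copy measurements on the noiseless states [1]. At $\varepsilon\ge C/\sqrt d$, such a simulation can require exponentially many more copies.

**Corollary 6.1.** *Let $\mathcal N$ be the channel of Theorem 3.1. There is $c>0$ such that, for all large $n$, some testing problem on states $\xi$ of $n$ qudits has the following properties. A learner with quantum memory solves it from $O(1)$ copies of $\mathcal N^{\otimes n}(\xi)$. A learner without quantum memory needs $\Omega(2^{cn/2})$ copies of the noiseless state $\xi$.*

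*Proof.* Since $Q(\mathcal N)>0$, there are codes for $\lfloor cn\rfloor$ qubits whose error in diamond norm tends to zero. Let $\xi=\mathrm{Enc}(\rho)$, and ask whether $\rho$ is pure or maximally mixed. A learner with memory decodes its copies and performs a constant number of swap tests.

A single-copy measurement of $\xi$ is also a single-copy measurement of $\rho$. Adaptive measurements of this kind need $\Omega(2^{k/2})$ copies to test the purity of a $k$-qubit state [21, Theorem 5.11]. ∎

## 7. Conclusion

No fixed level of quantum local differential privacy prevents quantum communication or bounds its rate. With antidegradable helpers, communication begins at $\varepsilon=\Theta(1/d)$, the scale found in [1]. Without help, it is possible at $\varepsilon=C/\sqrt d$, and this is the correct scale for the coherent information of two uses.

Two questions remain. First, we do not know whether three or more uses can give positive coherent information when $1/d\ll\varepsilon\ll1/\sqrt d$. Second, the rate in Theorem 3.1 is very small, while the dimension in Theorem 5.1 is very large. It would be interesting to know whether the capacity at fixed $\varepsilon$ can be proportional to $\log d$.

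## Appendix A. Operators with random commutation signs

We prove Proposition 5.2. For nonempty disjoint sets $S,T\subseteq[n]$, put $\omega(S,T)=\prod_{i\in S,k\in T}\omega_{ik}$. In all other cases put $\omega(S,T)=0$. Let $\Theta_j$ be the matrix $[\omega(S,T)]_{|S|=|T|=j}$, and set $\Theta_0=1$ and $\beta_0=1$.

### A.1 Choosing the signs

**Lemma A.1.** *For large $n$, there are signs with the following properties, where $k=\lceil n^{1/10}\rceil$.*

*(a) $\|\Theta_j\|\le(C_2n/j)^{j/2}$ for all $1\le j\le n$.*

*(b) $\sum_{s,t=1}^k\omega(S_s,T_t)\le k^{7/4}$ whenever $S_1,\dots,S_k,T_1,\dots,T_k$ are pairwise disjoint sets of size at most $\log n$.*

*Proof.* Choose the signs independently and uniformly. The sum in (b) consists of at most $k^2$ independent signs, so it exceeds $k^{7/4}$ with probability at most $\exp(-k^{3/2}/2)$. There are $\exp(O(k\log^2n))$ choices of the sets. Thus (b) holds with probability $1-o(1)$.

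For (a), color the sites independently and uniformly with $2j$ colors. Obtain $\Theta'$ from $\Theta_j$ by keeping the rows that contain each of the colors $1,\dots,j$ and the columns that contain each of the colors $j+1,\dots,2j$. Set all other entries to zero. Each nonzero entry survives with the same probability $j!^2/(2j)^{2j}\ge(2e)^{-2j}$. Hence $\|\Theta_j\|$ is at most $(2e)^{2j}$ times the average of $\|\Theta'\|$ over colorings.

Fix a coloring. Let $g_a$ be the matrix of signs between the colors $a$ and $j+a$, and let $n_a$ be the number of sites with one of these two colors. Expand $\operatorname{Tr}(\Theta'\Theta'^T)^p$ into monomials in the signs. Each monomial has expectation zero or one. Expectation one requires, in particular, that each entry of each $g_a$ occurs an even number of times. Therefore
$$\mathbb E\operatorname{Tr}(\Theta'\Theta'^T)^p\le\prod_{a=1}^j\mathbb E\operatorname{Tr}(g_ag_a^T)^p\le\prod_{a=1}^jn_a\,[C_3(n_a+p)]^p .$$
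The last step integrates the standard tail bound $\Pr[\|g_a\|>C(\sqrt{n_a}+t)]\le2e^{-t^2}$ [22, Theorem 4.4.5].

Take $p=\lceil n/j\rceil$. Since $\sum_an_a=n$, we have $\prod_an_a^{1/(2p)}\le e^{j/2}$ and $\prod_a(n_a+p)\le(3n/j)^j$. Thus $\mathbb E\|\Theta_j\|\le(C_4n/j)^{j/2}$. By Markov's inequality, (a) holds with $C_2=16C_4$, except with probability $\sum_j4^{-j}\le1/3$. ∎

Fix such signs. We may assume $C_2\ge e$.

### A.2 Proof of part 1

Put $O_S=W_S\otimes Y_S$, and let $\psi$ be a unit vector. Group the terms of
$$\Big\|\sum_SO_S\psi\Big\|^2=\sum_{S,T}\langle O_S\psi,O_T\psi\rangle$$
according to $R=S\cap T$.

Fix $R$. For $S\supseteq R$, write $S'=S\setminus R$ and expand in the matrix units of $K^{\otimes R}$:
$$O_S=W_R\sum_{x,y}|x\rangle\langle y|\otimes O_{S'}^{xy},\qquad\psi=\sum_y|y\rangle\otimes\psi_y .$$
Here $O_{S'}^{xy}$ is $W_{S'}$ tensored with an operator on $K^{\otimes S'}$, and $\sum_{x,y}\|O_{S'}^{xy}\|^2\le\|Y_S\|_2^2$.

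If $S'$ and $T'$ are disjoint, these operators commute up to the sign $\Theta_{\ell-|R|}(S',T')$. So
$$\langle O_S\psi,O_T\psi\rangle=\Theta_{\ell-|R|}(S',T')\sum_{x,y,y'}\big\langle(O_{T'}^{xy'})^\dagger\psi_y,\ (O_{S'}^{xy})^\dagger\psi_{y'}\big\rangle .$$
The last sum is an inner product of two vectors. One depends only on $T$ and has norm at most $\|Y_T\|_2$. The other depends only on $S$ and has norm at most $\|Y_S\|_2$. The entry of $\Theta_{\ell-|R|}$ vanishes when $S'$ and $T'$ intersect. Hence the terms with $S\cap T=R$ contribute at most
$$\|\Theta_{\ell-|R|}\|\sum_{S\supseteq R}\|Y_S\|_2^2 .$$
Sum over $R$. Since $(C_2n/j)^{j/2}$ increases with $j\le n$,
$$\beta_\ell\le\sum_{j=0}^\ell\binom\ell j\|\Theta_j\|\le2^\ell(C_2n/\ell)^{\ell/2}.\qquad∎$$

### A.3 Proof of part 2

The idea is to apply part 1 to a high power of the operator, where the factor $\ell^{-\ell/2}$ gives a large gain. We use two elementary facts.

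* **(F1)** Let $U$ be a fixed set of sites. Inequality (5.1) still holds if the sets $S$ avoid $U$ and each $Y_S$ acts on $K^{\otimes(S\cup U)}$. To see this, expand in matrix units on $K^{\otimes U}$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks.
* **(F2)** Suppose that each variable occurs in at least two of the nonnegative functions $g_t$. Then the sum of $\prod_tg_t$ over all variables is at most $\prod_t\|g_t\|_2$. This follows from the Cauchy–Schwarz inequality, applied to one variable at a time.

Fix $\ell$ and an integer $m$. All asymptotic notation below refers to $n\to\infty$ and is uniform in $K$ and the $Y_S$. Let $\Xi=\sum_{|S|=\ell}W_S\otimes Y_S$ with $\sum_S\|Y_S\|_2^2\le1$. Define the influence of site $i$ by $I_i=\sum_{S\ni i}\|Y_S\|_2^2$, and put $\gamma=n^{-1/4}$.

**Step 1: removing influential sites.** At most $\ell/\gamma$ sites have $I_i>\gamma$. Group the terms containing such a site according to the first one. By (F1) and Cauchy–Schwarz, their sum has norm at most
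$$(\ell\beta_{\ell-1}/\gamma)^{1/2}=O(n^{\ell/4-1/8}).$$
Discard these terms. Since $W_S^\dagger=\pm W_S$, the Hermitian and anti-Hermitian parts of the remainder have the same form, and no $\|Y_S\|_2$ increases. It therefore suffices to treat Hermitian $\Xi$ with all $I_i\le\gamma$. In that case $\|\Xi\|^m=\|\Xi^m\|$.

**Step 2: terms of $\Xi^m$ with repeated sites.** A term of $\Xi^m$ is indexed by sets $S_1,\dots,S_m$. Listing each set in increasing order gives a list of $m\ell$ sites. Classify the terms by the pattern of equalities in this list. There are $O(1)$ patterns.

Consider a pattern with a repeated site. It has $u\le m\ell-2$ sites that occur once. Fix the values $U$ of the repeated sites. Up to a fixed unitary, the corresponding terms sum to an operator of the form in (F1), at level $u$. Each set of $u$ sites arises from at most $u!$ terms. Moreover, Cauchy–Schwarz gives
$$\|Y_{S_1}\cdots Y_{S_m}\|_2\le\prod_t\|Y_{S_t}\|_2,$$
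where the norm on the left is taken on the union of the $S_t$.

This operator therefore has norm at most $(u!\,\beta_u)^{1/2}\prod_tg_t(U)$. Here $g_t(U)^2$ is the sum of $\|Y_S\|_2^2$ over the sets $S$ that have the sites prescribed for $S_t$ in the prescribed positions. We have $\|g_t\|_2\le1$, and each repeated site occurs in at least two of the $g_t$. By (F2), $\sum_U\prod_tg_t(U)\le1$. So all terms with repeated sites together have norm $O(n^{(m\ell-2)/4})$.

**Step 3: terms with distinct sites.** These terms sum to an operator $\sum_{|S|=m\ell}W_S\otimes\tilde Y_S$. We claim that
$$\sum_S\|\tilde Y_S\|_2^2\le1+o(1).\tag{A.1}$$

Call a site together with a matrix unit of $K$ a *letter*. Expanding the $Y_S$ in matrix units gives a function $f$ on $\ell$-tuples of letters. It is supported on tuples with increasing sites, and $\|f\|_2\le1$. Put $F=f^{\otimes m}$. Reordering the $W_i$ gives
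$$\sum_S\|\tilde Y_S\|_2^2=\sum_\pi\sum_xF(x)\,\overline{F(\pi x)}\prod_{s<t,\ \pi(s)>\pi(t)}\omega_{i_si_t}.$$
Here $x$ ranges over tuples of $m\ell$ letters with distinct sites $i_1,\dots,i_{m\ell}$, and the permutation $\pi$ moves the $s$-th letter to position $\pi(s)$.

The identity contributes at most one. Any other permutation that preserves each of the $m$ consecutive blocks of length $\ell$ contributes zero, because of the support of $f$.

Every remaining $\pi$ fails to preserve some initial segment $\Lambda=\{1,\dots,p\ell\}$. Split $x$ into four subtuples:

* $u$, the letters that stay in $\Lambda$;
* $a$, the letters that leave $\Lambda$;
* $b$, the letters that enter $\Lambda$;
* $v$, the letters that stay outside $\Lambda$.

The tuples $a$ and $b$ are nonempty. We can write
$$F(x)\overline{F(\pi x)}=F_1(u,a)\,F_2(b,v)\,F_3(u,b)\,F_4(a,v),$$
where each $F_t$ is a tensor power of $f$ or $\bar f$ with rearranged arguments. Thus $\|F_t\|_2\le1$, and the tuples containing site $i$ contribute at most $mI_i$ to $\|F_t\|_2^2$.

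The permutation inverts every pair of letters from $a$ and $b$, and no pair from $u$ and $v$. Every other pair lies within the arguments of one $F_t$. For those pairs, absorb the signs and the distinctness conditions into that $F_t$.

Next, drop the condition that $u$ and $v$ have disjoint sites. By (F2), this changes the sum by at most $\sum_i(mI_i)^2=O(\gamma)$. What remains is
$$\sum_{a,b}\omega(a,b)\sum_{u,v}\big[F_1(u,a)F_4(a,v)\big]\big[F_3(u,b)F_2(b,v)\big],\tag{A.2}$$
where $\omega(a,b)$ is evaluated on the underlying sets of sites.

Let $\mu(a)$ and $\nu(b)$ be the Euclidean norms of the two brackets, as functions of $(u,v)$. By Cauchy–Schwarz, $\mu$ and $\nu$ have total mass at most one. Each gives mass at most $m\gamma$ to the tuples containing any fixed site. The absolute value of (A.2) is at most the norm of the matrix $M=[\sqrt{\mu(a)}\,\omega(a,b)\sqrt{\nu(b)}]$, and
$$\|M\|^4\le\sum_{a,a',b,b'}\mu(a)\mu(a')\nu(b)\nu(b')\,\omega(a,b)\,\omega(a',b)\,\omega(a,b')\,\omega(a',b').$$

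The terms in which $a,a'$ share a site, or $b,b'$ share a site, contribute $O(\gamma)$. In every other term, the four factors $\omega$ multiply to $\omega(S,T)$, where $S$ is the set of sites of $a$ and $a'$, and $T$ is that of $b$ and $b'$. Put the missing mass on the empty set. Then
$$\|M\|^4\le\mathbb E\,\omega(S,T)+O(\gamma),$$
where $S$ and $T$ are independent random sets of size $O(1)$. Each contains any fixed site with probability $O(\gamma)$.

Draw $k$ independent copies of each set. All $2k$ sets are pairwise disjoint except with probability $O(k^2\gamma)=o(1)$. By Lemma A.1(b),
$$\mathbb E\,\omega(S,T)=\mathbb E\,\frac1{k^2}\sum_{s,t}\omega(S_s,T_t)\le k^{-1/4}+o(1).$$
So each of the remaining permutations contributes $o(1)$. This proves (A.1).

**Step 4: conclusion.** Combine Step 2, (A.1) and part 1 at level $m\ell$:
$$\|\Xi\|^m\le(1+o(1))\Big(\frac{Cn}{m\ell}\Big)^{m\ell/4}+O\big(n^{(m\ell-2)/4}\big).$$
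Together with Step 1, this gives
$$\limsup_{n\to\infty}\frac{\beta_\ell(n)}{n^{\ell/2}}\le4\Big(\frac C{m\ell}\Big)^{\ell/2}.$$
Since $m$ is arbitrary, the limit is zero. ∎
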